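# Continuous Budget-Balanced Incentives Against Collusion: A Mountain-Pass Formula and an Odd–Even Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who only moves money between agents wants a target state from which no coalition can profitably deviate. This paper determines when continuous incentives achieve this, without assuming concavity. For $n$ agents with scalar strategies and continuous payoffs, consider the gain that some coalition can secure for each of its members. Its infimum over all continuous budget-balanced incentives equals $h/n$, where $h$ is a mountain-pass height of the aggregate payoff. For analytic payoffs, collusion can be excluded if and only if every orthant at the target contains a path to infinity on which the aggregate payoff never exceeds its value at the target. For vector strategies of unrestricted dimension and polynomial payoffs, the existence of such an incentive is decidable if $n=2$ or $n$ is odd, and undecidable for every even $n\ge4$. Undecidability already holds for strongly monotone quadratic games on unit cubes with the target at a corner. In this class, no computable function bounds the degree needed by nearly optimal polynomial incentives.

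## I. Introduction

Taxes and subsidies are a standard way to move the equilibrium of self-interested agents who follow pseudo-gradient dynamics [1]–[4]. Yan, Ye, Ishii, and Hayakawa [1] recently studied transfers that sum to zero in every state, leave no agent worse off at the target, and make the target a Pareto-efficient Nash equilibrium. Under concavity and smoothness assumptions, they found that linear-quadratic incentives suffice. With three or more agents, the only restriction on the target is that the aggregate payoff $\mathcal W_{\rm u}$ must not fall below its baseline. With two agents, the target must also satisfy $\nabla_1\mathcal W_{\rm u}\nabla_2\mathcal W_{\rm u}=0$.

A Pareto-efficient Nash equilibrium is protected against single agents and against the whole population. These are all the coalitions only when $n=2$. For larger $n$, a cartel may still deviate and collect transfers from the others. Protection against every coalition is the idea behind Aumann's strong equilibrium [5].

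The tension between budget balance and collusion is an old one. Holmström [6] restored efficiency in teams through an outsider who absorbs the imbalance, and Eswaran and Kotwal [7] noted that this outsider can collude. Brusco [8] studied wage schemes for colluding agents, and Monderer and Tennenholtz [9] obtained strong equilibria through mediators. More recently, Kavner [10] supported welfare-maximizing collective decisions as individually rational strong equilibria with transfers. Liu *et al.* [11] minimized the average gains of coalitions in a fixed finite game. To our knowledge, the targets that continuous balanced transfers can protect in a general game have not been characterized.

We therefore ask two questions. How much must the regulator concede to coalitions at a given target? Can this amount be computed from the payoffs?

For scalar strategies and continuous payoffs, Theorem 1 answers the first question exactly. In each orthant at the target, take the lowest pass of $\mathcal W_{\rm u}$ over which one can travel to infinity. The answer is the height of the highest of these $2^n$ passes, divided by $n$. The two-agent condition of [1] is a special case.

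For vector strategies and polynomial payoffs, Theorem 2 shows that the answer to the second question depends on the parity of $n$. An algorithm exists for $n=2,3,5,7,\dots$. None exists for $n=4,6,8,\dots$, even for quadratic payoffs on cubes of unrestricted dimension. Corollary 2 then shows that the sufficiency of linear-quadratic incentives has no analogue in that setting.

Several ideas come from earlier work. Homotopy obstructions to continuous economic rules appear in topological social choice [12]. The link between covering lemmas of Knaster–Kuratowski–Mazurkiewicz type and extensions of maps into spheres is developed in [13]. Our lower bound uses Browder's theorem [14], in the spirit of the parametrized covering lemmas of [15]. The role of parity is inherited from results of Čadek *et al.* [16] and Vokřínek [17] on the extension problem, which Franek and Krčál [18] applied to robust solvability of equations. Our quadratic encoding of a complex is inspired by Motzkin and Straus [19]. The new contributions are the exact formula and the reductions in both directions between incentive design and the extension problem.

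Section II formulates the problem. Section III proves the formula and treats convergence. Section IV considers vector strategies, and Section V concludes.

*Notations.* We write $a^+=\max\{a,0\}$ and let $e_i$ be the $i$th unit vector. The simplex is $\Delta=\{z\in\mathbb R^n:z\ge0,\ \sum_iz_i=1\}$. Its boundary $\partial\Delta$, where some coordinate vanishes, is a sphere of dimension $n-2$. Agent indices are taken modulo $n$. Cohomology is singular, with integer coefficients unless stated otherwise. We use the homotopy extension property: whether a map defined on a subcomplex extends to the whole complex depends only on its homotopy class.

## II. Noncooperative Systems and Problem Formulation

### A. System Description

Let $\mathcal I=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ chooses $x_i\in X_i\subset\mathbb R^{d_i}$, where $X_i$ is a product of closed, possibly unbounded, intervals. Its payoff $f_i$ is continuous on $X=\prod_iX_i$, and $\mathcal W_{\rm u}=\sum_if_i$. The regulator knows the payoffs and has a target $\hat x\in X$.

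An *incentive* is a continuous map $y:X\to\mathbb R^n$. It produces the effective payoffs $V_i=f_i+y_i$. For $b\ge0$, it is *$b$-balanced* if
$$-b\le\sum_iy_i(x)\le0\quad(x\in X),\qquad\sum_iy_i(\hat x)=0 .$$
Thus the regulator may retain at most $b$, and only away from the target. The case $b=0$ is the budget constraint of [1], and we then say *balanced*.

We translate coordinates so that $\hat x=0$ and put
$$w(x)=\mathcal W_{\rm u}(x)-\mathcal W_{\rm u}(0),\qquad v_i(x)=V_i(x)-V_i(0).$$
Choosing a $b$-balanced incentive amounts to choosing constants $\tau_i=y_i(0)$ with zero sum, and a continuous $v$ with $v(0)=0$ and $w-b\le\sum_iv_i\le w$.

Given a baseline state $x_{\rm bs}$, the incentive is *individually rational* if $V_i(\hat x)\ge f_i(x_{\rm bs})$ for all $i$. This involves only the constants $\tau_i$. As observed in [1], suitable constants exist if and only if
$$\mathcal W_{\rm u}(\hat x)\ge\mathcal W_{\rm u}(x_{\rm bs}).\tag{1}$$

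### B. Deviations of Coalitions

Agent $i$ is a *deviator* at $x$ if $x_i\ne0$. A nonempty coalition $S\subset\mathcal I$ *can reach* $x$ if it contains every deviator. Coalitions coordinate their strategies but make no side payments.

**Definition 1.** The *collusion gain* of an incentive is
$$g(y)=\sup\Big\{\min_{i\in S}v_i(x):\ S\text{ can reach }x\Big\}\in[0,\infty].$$
Its infimum over balanced incentives is denoted by $g^*(\hat x)$.

**Definition 2.** An incentive is *collusion-proof* if no coalition $S$ can reach a state with $v_i\ge0$ for all $i\in S$ and $v_i>0$ for some $i\in S$.

The equality $g(y)=0$ says that $\hat x$ is a strong equilibrium. Collusion-proofness implies this, and also that $\hat x$ is a Pareto-efficient Nash equilibrium. For $n=2$ it is equivalent to the latter property.

### C. Motivations and Problem Statement

Discontinuous transfers protect any target: fine the deviator with the lowest index and give the money to another agent. There are two reasons to exclude them. First, pseudo-gradient dynamics require differentiable payoffs. Second, suppose that the regulator observes $x$ with additive noise that has a compactly supported density. The expected transfer under any locally bounded measurable rule is then a convolution, hence continuous. Our lower bounds therefore apply to every such balanced rule for risk-neutral agents, however small the noise.

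*Problem.* (i) Determine $g^*(\hat x)$ and the targets that admit a balanced, individually rational, collusion-proof incentive. (ii) Determine whether an algorithm can recognize these targets.

## III. The Least Collusion Gain Under a Balanced Budget

### A. Reduction to Blame Rules

For $b\ge0$, let $U_b=\{x\in X:w(x)>b\}$. This set does not contain the target.

**Definition 3.** A *blame rule* on $U\subset X$ is a continuous map $p:U\to\partial\Delta$ such that $p_i(x)=0$ whenever $x_i=0$.

Such a rule divides the blame among the deviators and never blames all $n$ agents at once.

**Lemma 1.** *For each $b\ge0$, the following are equivalent.*

*(i) There is a blame rule on $U_b$.*

*(ii) There is a collusion-proof $b$-balanced incentive.*

*(iii) There is a balanced incentive with $g(y)\le b/n$.*

**Proof.** Assume (i) and set
$$v_i=\frac{\min\{w,0\}}n+(w-b)^+\Big(\frac1n+1-np_i\Big),$$
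where the second term is zero outside $U_b$. Since $p$ is bounded, $v$ is continuous. Moreover $v(0)=0$ and $\sum_iv_i=\min\{w,0\}+(w-b)^+\in[w-b,w]$. Outside $U_b$, nobody gains. At $x\in U_b$, some $i$ has $p_i(x)\ge1/(n-1)$. This agent is a deviator, and
$$v_i(x)\le(w(x)-b)\Big(\frac1n-\frac1{n-1}\Big)<0 .$$
This proves (ii).

Assume (ii) and return the retained money in equal shares. The result is balanced and each $v_i$ rises by at most $b/n$, which proves (iii).

Assume (iii) and put $q_i=\|x_i\|\,(w/n-v_i)^+$ on $U_b$. At each point some deviator has $v_i\le b/n<w/n$, so $\sum_iq_i>0$. Since $\sum_iv_i=w$, some $q_i$ vanishes. Hence $p=q/\sum_iq_i$ is a blame rule. $\square$

### B. The Mountain-Pass Formula

For the rest of this section, strategies are scalar and $X=\mathbb R^n$, as in [1]. An *escape path* is a continuous map $\Gamma:[0,\infty)\to\mathbb R^n$ with $\Gamma(0)=0$ and $\|\Gamma(t)\|\to\infty$. Define
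$$h(\hat x)=\max_Q\ \inf_{\Gamma\subset Q}\ \sup_{t\ge0}\,w(\Gamma(t))\in[0,\infty],\tag{2}$$
where $Q$ ranges over the $2^n$ closed orthants and $\Gamma$ over the escape paths in $Q$.

**Lemma 2.** *Let $0\in C\subset E\subset\mathbb R^n$, where $C$ is closed in $\mathbb R^n$, connected and unbounded, and $E$ is locally path-connected. Then $E$ contains an escape path.*

**Proof.** Each point of $C$ has a path-connected, relatively open neighborhood in $E$ of diameter at most one. For each integer $k\ge0$, cover the compact set $C\cap\{k\le\|x\|\le k+1\}$ by finitely many such neighborhoods of its points. Only finitely many chosen sets meet any bounded set.

The intersection graph of the chosen sets is infinite and locally finite, and it is connected because $C$ is. By König's lemma, it contains an infinite simple path starting from a set that contains $0$. Joining paths inside the successive sets gives an escape path. $\square$

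*1) Lower bound.* We look for states at which the deviators are among the agents who gain most.

**Lemma 3.** *Suppose that a balanced incentive has $g(y)\le b/n$. Then, for each orthant $Q$, the connected component of $0$ in $Q\cap\{w\le b\}$ is unbounded.*

**Proof.** After reflections, $Q$ is the nonnegative orthant. Fix $R>0$. Browder's theorem [14] states that for every continuous $T:[0,R]\times\Delta\to\Delta$, the set $\{(t,z):T(t,z)=z\}$ has a connected subset that projects onto $[0,R]$.

Let $T(t,z)$ be the Euclidean projection of $z+v(tz)$ onto $\Delta$. At a fixed point, $v(tz)^{\mathsf T}(z'-z)\le0$ for all $z'\in\Delta$. Hence every $i$ with $z_i>0$ satisfies
$$v_i(tz)=\max_jv_j(tz)\ge w(tz)/n .$$
These agents can reach $tz$, so $w(tz)\le b$. The image of Browder's set under $(t,z)\mapsto tz$ is therefore a connected subset of $Q\cap\{w\le b\}$. It contains $0$ and a point with $\|x\|_1=R$. $\square$

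*2) Upper bound.* The converse is the main step. One path in each orthant, however it winds or knots, suffices to assign blame everywhere else. For $x\ne0$, define $\pi(x)\in\Delta$ by $\pi_i(x)=|x_i|/\|x\|_1$. Let $Z$ be the union of the coordinate hyperplanes.

**Lemma 4.** *If every orthant contains an escape path on which $w\le b$, then $U_b$ has a blame rule that equals $\pi$ on $U_b\cap Z$.*

**Proof.** Fix an orthant $Q$ and its path $\Gamma$. The image of $\Gamma$ is closed, so $M=Q\setminus\Gamma([0,\infty))$ is relatively open in $Q$. It is thus a triangulable $n$-manifold with boundary $\partial M=M\cap Z$, and it contains $U_b\cap Q$.

It suffices to extend $\pi:\partial M\to\partial\Delta$ to a continuous map $M\to\partial\Delta$. Different orthants meet only in $Z$, so these extensions fit together to give the required rule.

*Step 1: if $u$ generates $H^{n-1}(\Delta,\partial\Delta)$, then $\pi^*u=0$ in $H^{n-1}(M,\partial M)$.*

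Use the coordinates $(z,r)=(\pi(x),\log\|x\|_1)$ on $Q\setminus\{0\}$. Parametrize the part of $\Gamma$ after its last visit to $0$ as $(z(t),r(t))$, $t\in\mathbb R$. Then $r(t)\to\pm\infty$ as $t\to\pm\infty$.

Let $z^0$ be the barycenter of $\Delta$ and let $J=[-\infty,\infty]$. For $x=(z,r)\in M$ and $s\in[0,1]$, define
$$E_s(x,t)=\left(\frac{z-(1-s)z(t)-sz^0}{1+t^2},\ \arctan\big[(1-s)(r-r(t))-st\big]\right).$$
The first component has coordinate sum zero, so we regard the values as points of $\mathbb R^{n-1}\times\mathbb R=\mathbb R^n$. Setting $E_s(x,\pm\infty)=(0,\mp\pi/2)$, with $\pi$ here the usual constant, gives a continuous homotopy on $M\times J$.

The map $E_0$ has no zero, because $M$ misses the path. For $s>0$, the point $(1-s)z(t)+sz^0$ is interior to $\Delta$, so $E_s$ has no zero with $x\in\partial M$. Hence $E_s$ is a homotopy of maps of pairs
$$(M,\partial M)\times(J,\partial J)\to(\mathbb R^n,\mathbb R^n\setminus\{0\}),$$
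and $E_1^*=E_0^*=0$ on $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$.

On the other hand, $E_1=e\circ(\pi\times{\rm id})$, where $e(z,t)=\big((z-z^0)/(1+t^2),-\arctan t\big)$. The map $e$ has exactly one zero in $\Delta\times J$, which is interior and nondegenerate. So $E_1^*$ sends a generator to $\pm\pi^*u\times\iota$, where $\iota$ generates $H^1(J,\partial J)$. The cross product with $\iota$ is an isomorphism, and therefore $\pi^*u=0$.

*Step 2: $H^n(M,\partial M;G)=0$ for every abelian group $G$.*

No component of $M$ is compact, since it would be both open and closed in $Q$. Triangulate $M$ and join two $n$-simplices when they share a facet. This graph is locally finite and all its components are infinite. Deleting finitely many nodes leaves only finitely many nodes in finite components. We can therefore choose a ray from every node so that each edge lies on only finitely many rays.

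Each ray supports a relative $(n-1)$-cochain whose coboundary has any prescribed value on the initial simplex and vanishes elsewhere. Summing these cochains shows that every $n$-cochain is a coboundary.

*Step 3: extension.*

For $n\ge3$, we use obstruction theory [20, Ch. VI]. A map from a subcomplex of an $n$-dimensional complex into $S^{n-2}$ extends if two successive obstructions vanish. In our case the first is $\pm\pi^*u$. The second lies in $H^n(M,\partial M;G)$, where $G$ is the $(n-1)$st homotopy group of $S^{n-2}$. Both vanish by Steps 1 and 2.

For $n=2$, Step 1 and the exact sequence of the pair show that the indicator of $\{\pi=e_1\}$ on $\partial M$ extends to a locally constant integer function on $M$. Take the value $e_1$ where this function equals one, and $e_2$ elsewhere. $\square$

*3) Exact value.* We can now state the first main result.

**Theorem 1.** *Let $n\ge2$ and $X=\mathbb R^n$, and let the payoffs be continuous. For every target $\hat x$, the following hold.*

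*(a) We have*
$$g^*(\hat x)=h(\hat x)/n .$$
*The infimum is unchanged if $\hat x$ is also required to be a Nash equilibrium.*

*(b) The infimum of all $b$ that admit a collusion-proof $b$-balanced incentive is $h(\hat x)$.*

*(c) Suppose that $\mathcal W_{\rm u}$ is real analytic or semialgebraic. Then $g^*(\hat x)$ and the infimum in (b) are attained whenever they are finite. A balanced, individually rational, collusion-proof incentive exists if and only if (1) holds and every orthant contains an escape path on which $\mathcal W_{\rm u}\le\mathcal W_{\rm u}(\hat x)$.*

**Proof.** Write $h=h(\hat x)$, and let $B$ be the set of $b\ge0$ for which $U_b$ has a blame rule. By Lemma 1, both $ng^*(\hat x)$ and the infimum in (b) equal $\inf B$, with $\inf\emptyset=\infty$.

By Lemma 4, every $b>h$ belongs to $B$. Conversely, let $b\in B$ and $\varepsilon>0$. In each orthant, apply Lemma 2 to the component given by Lemma 3, with $E=Q\cap\{w<b+\varepsilon\}$. This yields $h\le b+\varepsilon$. Hence $\inf B=h$.

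For the Nash requirement, let $h<b'<b$ and take the rule $p$ on $U_{b'}$ from Lemma 4. By Tietze's theorem there is a continuous $\tilde p:\mathbb R^n\setminus\{0\}\to\Delta$ that equals $p$ on $\{w\ge b\}$ and $\pi$ on $Z\setminus\{0\}$. Put $v(0)=0$ and
$$v_i=w/n+w^+(1-n\tilde p_i).\tag{3}$$
This is continuous and sums to $w$. At a nonzero point of $Z\cup\{w\ge b\}$, either nobody gains or some deviator loses, as in Lemma 1. In particular, $\hat x$ is a Nash equilibrium. At every other nonzero point all agents deviate, and $\min_iv_i\le w/n<b/n$. This completes (a) and (b).

For (c), suppose $h<\infty$ and fix $Q$ and $R>0$. For $b>h$, the component of $0$ in $Q\cap\{w\le b\}\cap\{\|x\|\le R\}$ is compact and meets the sphere $\|x\|=R$. These components decrease as $b\downarrow h$, so their intersection is connected and also meets that sphere. Hence the component of $0$ in $E=Q\cap\{w\le h\}$ is unbounded.

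The closed set $E$ is semianalytic, hence triangulable [21] and locally path-connected. Lemmas 2 and 4 give $h\in B$, which proves attainment. The last assertion is the case $h=0$ together with (1). $\square$

For concave aggregate payoffs, the formula involves only the coordinate axes.

**Corollary 1.** *If $\mathcal W_{\rm u}$ is concave and differentiable on $\mathbb R^n$, then $h(\hat x)=\min_i\sup_tw(te_i)$. A balanced, individually rational, collusion-proof incentive exists if and only if (1) holds and $\prod_i\nabla_i\mathcal W_{\rm u}(\hat x)=0$.*

**Proof.** Denote the minimum by $m$. Every orthant contains half of a minimizing axis, so $h\le m$. If $m=0$, Lemma 4 gives a blame rule on $U_0$.

If $0\le b<m$, choose points $t_ie_i$ with $w(t_ie_i)>b$. By concavity, $w>b$ on their convex hull. Every escape path in the orthant containing them crosses this hull, so $h\ge m$. Finally, $m=0$ exactly when some partial derivative vanishes. $\square$

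For $n=2$, this recovers the constraints in [1, Theorem 1(b)]. Without concavity, the axes can give a completely wrong answer.

**Example 1.** Let $n=3$, $\alpha\ge0$, and
$$w(x)=2\alpha\sum_ix_i+\sum_ix_i^2-4\sum_{i<j}x_ix_j .$$
Each agent alone can raise the aggregate payoff without bound. However, every orthant contains a ray $\pm t(e_i+e_j)$, on which $w=\pm4\alpha t-2t^2\le2\alpha^2$.

In the orthant $x_1,x_2\ge0\ge x_3$, put $a=(x_1+x_2)/2$ and $c=-x_3$. Then $w\ge4\alpha a-2a^2+c(c+8a-2\alpha)$. An escape path either passes through $a=\alpha$, where $w\ge2\alpha^2$, or keeps $a<\alpha$, in which case $c$ and $w$ tend to infinity. Hence $g^*(0)=2\alpha^2/3$. For $\alpha=0$, a balanced collusion-proof incentive exists.

### C. Convergence of the Pseudo-Gradient Dynamics

The incentives above are only continuous. At an arbitrarily small cost, they can be combined with the dynamics $\dot x_i=\beta_i\nabla_iV_i(x)$, where the sensitivities $\beta_i>0$ are unknown.

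**Proposition 1.** *Let the payoffs be $C^2$ on $\mathbb R^n$ with globally Lipschitz gradients. Assume (1) and $h(\hat x)<\infty$, and let $\varepsilon>0$. There are balanced $C^2$ incentives $y^0$ and $y^1$, which coincide on a cube $D$ around $\hat x$, with the following properties.*

*(i) The incentive $y^1$ is individually rational, makes $\hat x$ a Nash equilibrium, and has $g(y^1)\le h(\hat x)/n+5\varepsilon$.*

*(ii) If $y^0$ is used until the state enters $D$ and $y^1$ afterwards, then $x(t)\to\hat x$ for all initial states and all sensitivities.*

**Proof.** Choose individually rational constants $\tau_i$. Let $|\nabla_if_i(x)-\nabla_if_i(0)|\le\Lambda\|x\|_\infty$ with $\Lambda>0$, and put
$$y_i^0=\tau_i+q_i(x_i)-q_{i+1}(x_{i+1}),\qquad q_i(t)=-\nabla_if_i(0)\,t-\Lambda t^2 .$$
Whenever $|x_i|=\|x\|_\infty$, we have ${\rm sgn}(x_i)\nabla_iV_i\le-\Lambda\|x\|_\infty$. Thus $\|x(t)\|_\infty$ decreases exponentially under $y^0$. Also, the corresponding gain $v_i^0$ is nonpositive on the $i$th axis.

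Take $v$ from (3) with collusion gain at most $h/n+\varepsilon$. Approximating its first $n-1$ components by smooth functions gives a $C^2$ map $\tilde v$ with $\sum_i\tilde v_i=w$ and $|\tilde v_i-v_i|\le\varepsilon$.

Let $D_\rho=[-\rho,\rho]^n$, and choose $\rho$ so that $|v_i|,|v_i^0|\le\varepsilon$ on $D_{3\rho}$. Take smooth functions $\chi$ and $\kappa$ with values in $[0,1]$. Let $\chi=1$ on $D_{2\rho}$ and $\chi=0$ off $D_{3\rho}$. Let $\kappa=0$ on $[-\rho,\rho]$ and $\kappa=1$ off $[-2\rho,2\rho]$. Define $y^1$ by the constants $\tau_i$ and the gains
$$v_i^1=\chi v_i^0+(1-\chi)\tilde v_i-2\varepsilon\kappa(x_i)+2\varepsilon\kappa(x_{i+1}).$$
The sum of the first two terms is within $2\varepsilon$ of $v_i$. Hence $v_i^1\le v_i+4\varepsilon$ everywhere, and $v_i^1\le0$ on the $i$th axis. Finally, $y^1=y^0$ on the forward invariant cube $D=D_\rho$, so the switch does not change the trajectory. $\square$

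## IV. Vector Strategies and the Parity of the Number of Agents

For scalar strategies and polynomial payoffs, the condition in Theorem 1(c) is decidable for every $n$, because the components of semialgebraic sets can be computed [22]. This changes when agents control several variables.

An *instance* consists of the dimensions $d_i$, boxes $X_i$ with rational or infinite endpoints, polynomials $f_i$ with rational coefficients, and a rational target.

The *extension problem for $S^k$* takes finite simplicial complexes $A\subset K$ and a simplicial map from $A$ to a fixed triangulation of $S^k$. It asks whether this map extends continuously to $|K|$. We use two known results.

- **(E1)** The problem is decidable for $k=0,1$ [18, Lemma 2.4] and for every odd $k\ge3$ [17, Theorem 1].
- **(E2)** It is undecidable for every even $k\ge2$ [16, Theorem 1.1(a)].

**Theorem 2.** *Fix the number $n\ge2$ of agents.*

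*(a) If $n=2$ or $n$ is odd, an algorithm decides, given an instance and a rational $b\ge0$, whether some balanced incentive has $g(y)\le b/n$. In particular, it decides whether a balanced collusion-proof incentive exists.*

*(b) If $n\ge4$ is even, no algorithm distinguishes the instances that have a balanced collusion-proof incentive from those in which every balanced incentive has $g(y)>1$. This holds even if $X_i=[0,1]^{d_i}$, the payoffs are quadratic, the game is strongly monotone, and $\hat x=0$ is its unique Nash equilibrium. It also holds for $X_i=\mathbb R^{d_i}$ and payoffs of degree four.*

**Proof of (a).** By Lemma 1, we must decide whether $U_b$ has a blame rule. Apply $t\mapsto t/(1+|t|)$ to every coordinate, so that $U_b$ becomes a semialgebraic subset of a compact cube. Let $Z_i=\{x_i=0\}$. Compute a triangulation of the cube in which $U_b$ and all $Z_i$ are unions of open simplices [22, Ch. 5].

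In its barycentric subdivision, let $K$ be the subcomplex spanned by the barycenters that lie in $U_b$. Then $|K|\subset U_b$. A point of an open simplex $\sigma\subset U_b$ has positive weight on the barycenter of $\sigma$. Deleting its weights on vertices outside $K$ and normalizing gives a point of $|K|$ in the same open simplex. This defines a continuous retraction $r:U_b\to|K|$ that preserves each $Z_i$.

Let $A$ be the subcomplex with $|A|=|K|\cap\bigcup_iZ_i$. Send each vertex of $K$ to some $e_i$ such that $i$ is a deviator there, and extend linearly to $\varphi:|K|\to\Delta$. Then $\varphi_i=0$ on $|K|\cap Z_i$, so $\varphi$ restricts to a simplicial map $A\to\partial\Delta$.

If this restriction extends to $\Phi:|K|\to\partial\Delta$, then $\Phi\circ r$ is a blame rule. Conversely, let $p$ be a blame rule. On $|K|\cap Z_i$, both $p_i$ and $\varphi_i$ vanish. So the straight-line homotopy between $p$ and $\varphi$ on $|A|$ stays in $\partial\Delta$, and $\varphi|_A$ extends. Since $\partial\Delta\cong S^{n-2}$, (E1) applies. $\square$

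**Proof of (b).** Take an instance $(K,A,\varphi)$ of the extension problem for $S^{n-2}$.

We may assume that its target sphere is $\partial\Delta$. Indeed, send the vertices of one top simplex of the given sphere to $e_1,\dots,e_{n-1}$, and all other vertices to $e_n$. This simplicial map has degree $\pm1$. It is thus a homotopy equivalence, and composing with it preserves extendability and nonextendability. Adding an isolated vertex if necessary, we also assume $K\ne A$.

*The game.* Regard each of the $N$ nonempty simplices $\sigma$ of $K$ as a joint project. Its set of partners is
$$S(\sigma)=\begin{cases}\{i:e_i\text{ is a vertex of }\varphi(\sigma)\},&\sigma\in A,\\ \mathcal I,&\sigma\notin A.\end{cases}$$
Agent $i$ chooses an effort $x_{i\sigma}\in[0,1]$ for each project with $i\in S(\sigma)$. Let $a_\sigma$ be the mean effort of the partners of $\sigma$, and let $s=\sum_\sigma a_\sigma$. Two projects *conflict* if neither is a face of the other. Define the quadratic form
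$$w=2n\Big\{s^2-(N+1)^2\Big[\sum_{\sigma,\sigma'\text{ conflict}}a_\sigma a_{\sigma'}+\sum_\sigma\sum_{i\in S(\sigma)}(x_{i\sigma}-a_\sigma)^2\Big]\Big\}.\tag{4}$$
Put $f_i=w/n-\mu\|x_i\|_2^2+\mu\|x_{i+1}\|_2^2$, so that $\mathcal W_{\rm u}=w$. The pseudo-gradient is $\nabla w/n-2\mu x$. Choose an integer $\mu$ larger than the norm of the Hessian of $w$. The game is then strongly monotone, with unique Nash equilibrium $0$.

Through the barycentric subdivision, identify $|K|$ with the probability vectors $\lambda=(\lambda_\sigma)$ whose support contains no conflicting pair.

*If some balanced incentive has $g(y)\le1$, then $\varphi$ extends.* By Lemma 1, there is a blame rule $p$ on $U_n$. Define $j:|K|\to X$ by $x_{i\sigma}=\lambda_\sigma$. The bracket in (4) vanishes on the image of $j$, so $w\circ j=2n$. Hence $p\circ j:|K|\to\partial\Delta$ is defined.

Let $\lambda$ lie in a simplex $\sigma\in A$. Its support consists of faces of $\sigma$, so only members of $S(\sigma)$ deviate at $j(\lambda)$. Thus $p(j(\lambda))$ lies in the face $\varphi(\sigma)$ of $\partial\Delta$. Consequently $p\circ j$ is homotopic to $\varphi$ on $|A|$ along straight lines, and $\varphi$ extends.

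*If $\varphi$ extends, then a balanced collusion-proof incentive exists.* For $\lambda\in|A|$, put
$$\varphi'(\lambda)=\sum_{\sigma\in A}\frac{\lambda_\sigma}{|S(\sigma)|}\sum_{i\in S(\sigma)}e_i .$$
This map sends each $\sigma\in A$ into $\varphi(\sigma)$. It is therefore homotopic to $\varphi$ and has an extension $\Phi:|K|\to\partial\Delta$.

Let $x\in U_0$ and put $\theta=s/(N+1)$. All terms in the bracket of (4) are nonnegative. Hence $\theta>0$ and each term is smaller than $\theta^2$. It follows that two conflicting projects cannot both have $a_\sigma>\theta$. On the other hand, some project has $a_\sigma\ge s/N>\theta$. So
$$\lambda_\sigma(x)=\frac{(a_\sigma-\theta)^+}{\sum_{\sigma'}(a_{\sigma'}-\theta)^+}$$
defines a continuous map $\lambda:U_0\to|K|$.

Suppose that $x_i=0$. For each project with $i\in S(\sigma)$, we have $a_\sigma^2=(x_{i\sigma}-a_\sigma)^2<\theta^2$, so $\lambda_\sigma(x)=0$. Thus $\lambda(x)$ is supported on simplices $\sigma\in A$ with $i\notin S(\sigma)$, and
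$$\Phi_i(\lambda(x))=\varphi_i'(\lambda(x))=0 .$$
Therefore $\Phi\circ\lambda$ is a blame rule on $U_0$, and Lemma 1 gives the incentive.

The game is computable from $(K,A,\varphi)$, so (E2) proves the claim for quadratic games. For unconstrained strategies, substitute $x_{i\sigma}=\xi_{i\sigma}^2$ with $\xi_{i\sigma}\in\mathbb R$. The first implication holds with $\xi_{i\sigma}=\sqrt{\lambda_\sigma}$. The second used no restriction on the efforts other than nonnegativity. $\square$

**Corollary 2.** *Let $n\ge4$ be even. Consider strongly monotone quadratic instances on unit cubes, with $\hat x=0$, that admit a balanced collusion-proof incentive. Each has a balanced polynomial incentive with $g(y)\le1$, but the least degree of such an incentive is not bounded by any computable function of the instance.*

**Proof.** Approximate $y_1,\dots,y_{n-1}$ uniformly by polynomials and let $y_n$ balance the budget. This gives $g(y)\le1$.

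For a given degree, the existence of a balanced polynomial incentive with $g(y)\le1$ is a first-order sentence over the reals, and is therefore decidable [22]. Suppose that an algorithm returns a degree for every instance, and that this degree is a valid bound for the instances in the statement. Testing that degree would distinguish the two cases of Theorem 2(b). $\square$

## V. Conclusion

Continuous balanced transfers protect a target against all coalitions exactly when blame for deviations that raise the aggregate payoff can be assigned continuously to deviators, without ever falling on everyone. For scalar strategies, this yields the formula $g^*=h/n$. For vector strategies and polynomial payoffs, the question is algorithmically equivalent to the extension problem for $S^{n-2}$, and so is decidable precisely when $n=2$ or $n$ is odd.

The exact incentives constructed here are continuous but need not be differentiable. The convergence result allows a small additional gain and one switch of the incentive. We have not determined when a single smooth incentive can be both exactly collusion-proof and globally convergent.
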